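\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bW}{\mathbf W}\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\be}{\mathbf e}
\newcommand{\br}{\mathbf r}\newcommand{\bv}{\mathbf v}\newcommand{\bx}{\mathbf x}
\newcommand{\bDel}{\boldsymbol\Delta}
\newcommand{\Ex}{\mathbb E}\newcommand{\Prob}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\Pc}{\mathcal P}\newcommand{\Fc}{\mathcal F}\newcommand{\Gc}{\mathcal G}
\newcommand{\cb}{\bar c}\newcommand{\eps}{\varepsilon}

\title{An Off-by-One Step Size Makes Stochastic Quasi-Newton Least Squares Superpolynomially Slow in the Worst Case}
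\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic quasi-Newton method of Chung, Chung, Slagel and Tenorio solves linear least-squares problems by preconditioning sampled gradients with the inverse of the averaged sample Hessians. We show that its worst-case behavior depends on the exact form of the step size. Consider consistent systems with $n$ unknowns whose scaling and conditioning are bounded by $\kappa$, where $n$ is large and $\kappa$ is at least a fixed power of $n$. With step size $1/k$, the median number of iterations needed to halve the error is $O(\kappa^4)$. With step size $1/(k+1)$, or any other step size $c/(k+k_0)$, its worst-case value is $\kappa^{\Theta(\min\{n,\sqrt{n\log\kappa}\})}$. The lower bound comes from an explicit matrix with two nonzeros per row, whose rows are sampled uniformly. We also show that the expected error has a bound polynomial in $n$, $\kappa$ and $k$ if and only if the step size equals $1/k$ for all but finitely many $k$.
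\end{abstract}

{\bf Keywords:} stochastic approximation, stochastic quasi-Newton, least-squares, step size, lower bounds.

\section{Introduction}\label{sec:intro}

We consider the least-squares (LS) problem
\[
\widehat\bx=\arg\min_{\bx\in\R^n}\|\bA\bx-\bb\|^2,
\]
where $\bA\in\R^{m\times n}$ has rank $n$ and $\|\cdot\|$ is the two norm. The data are seen only through sketches $\bA_k=\bW_k^\top\bA$ and $\bW_k^\top\bb$. Here the $\bW_k$ are independent copies of a random matrix $\bW\in\R^{m\times\ell}$ with $\Ex(\bW\bW^\top)=\beta\bI_m$, $\beta>0$. For this setting, Chung, Chung, Slagel and Tenorio \cite{CCST17} proposed the stochastic quasi-Newton (SQN) iteration
\begin{equation}\label{eq:sqn}
\bx_k=\bx_{k-1}-\alpha_k\bB_k\bA_k^\top(\bA_k\bx_{k-1}-\bW_k^\top\bb),\qquad
\bB_k=k\Big(\lambda_1\bI_n+\sum_{i=1}^k\bA_i^\top\bA_i\Big)^{-1},
\end{equation}
with $\lambda_1>0$. For bounded sketches, their conditions on the step sizes reduce to $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Their theory gives no rate. Their experiments, which use $\alpha_k=1/k$, converge quickly. Since $\bB_k$ tends to the inverse of the expected sample Hessian, one might expect a polynomial iteration bound for every step size of order $1/k$.

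We show that no such bound exists, and we determine the correct one. The results concern consistent systems whose scaling and conditioning are bounded by a parameter $\kappa$, defined in \eqref{eq:class}. Suppose that $n$ is large and that $\kappa$ is a sufficiently high fixed power of $n$. With $\alpha_k=1/k$, the error never exceeds its initial value, and it is halved after polynomially many iterations. With $\alpha_k=1/(k+1)$, the worst-case median number of iterations needed to halve the error is
\[
\exp\big(\Theta(\sqrt n\,\log^{3/2}n)\big),
\]
and on the way the error grows by a factor of the same form. The same holds for every $\alpha_k=c/(k+k_0)$ other than $1/k$, so shorter steps do not help. The lower bound uses uniform sampling of single rows, and the upper bound holds for every distribution of $\bW$ that satisfies \eqref{eq:class}. Finally, we characterize the step size sequences for which the expected error is polynomially bounded: they are those that eventually equal $1/k$ exactly.

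With $\alpha_k=1/k$, iteration \eqref{eq:sqn} is the classical recursive LS method \cite{Ber96,CCST20}, and our statements about this case are standard. Asymptotic rates and limit laws for online Newton methods with more general step sizes are given in \cite{BG20,LP23}. The closest work we know is that of Godichon-Baggioni and Tarrago \cite{GT23}. They prove non-asymptotic bounds for step sizes $ck^{-\gamma}$, $\gamma<1$, and truncated preconditioners built from earlier samples, and they show that divergence is possible if the largest eigenvalue of the preconditioner is not controlled. In our example that eigenvalue stays below twice its limit. Accumulated Hessians with variable step sizes are analyzed in \cite{GOP15} for cyclic order and strongly convex components. The stochastic gradient method is well known to be slow, or to have large transients, when its step size is mismatched to the curvature \cite{NJLS09,BM11}. This is the difficulty that the preconditioner in \eqref{eq:sqn} is meant to remove. The examples of \cite{GHL25} concern the bias and variance of the memoryless block Kaczmarz method on inconsistent systems. We know of no earlier superpolynomial lower bound for \eqref{eq:sqn}, and of no earlier worst-case upper bound that is subexponential in $n$ for these step sizes.

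Section~\ref{sec:method} describes the problem class and the step sizes. Section~\ref{sec:results} states the results and presents the example, and Section~\ref{sec:concl} concludes. All proofs are in Section~\ref{sec:app}.

\section{The stochastic quasi-Newton iteration}\label{sec:method}

Dividing $\bA$ and $\bb$ by $\sqrt{\lambda_1}$, we may take $\lambda_1=1$. Unless stated otherwise, the system is consistent, that is, $\bb=\bA\widehat\bx$. Set
\[
\be_k=\bx_k-\widehat\bx,\qquad c_k=k\alpha_k,\qquad
\bH_k=\bI_n+\sum_{i=1}^k\bA_i^\top\bA_i,\qquad \bS=\Ex(\bA_k^\top\bA_k)=\beta\bA^\top\bA .
\]
Then \eqref{eq:sqn} becomes
\begin{equation}\label{eq:err}
\be_k=\be_{k-1}-c_k\bH_k^{-1}\bA_k^\top\bA_k\be_{k-1}.
\end{equation}

\paragraph{Choice of problems.}
For $\kappa\ge1$, let $\Pc(n,\kappa)$ be the class of consistent problems $(\bA,\bb,\bW,\bx_0)$ with $n$ unknowns, arbitrary $m$ and $\ell$, and $\bx_0\ne\widehat\bx$, such that
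\begin{equation}\label{eq:class}
\|\bW^\top\bA\|^2\le\kappa\quad\text{a.s.}\qquad\text{and}\qquad \bS\succeq\kappa^{-1}\bI_n .
\end{equation}
In particular, the condition number of $\bA$ is at most $\kappa$. Let
\[
T=\inf\{k:\|\be_k\|\le\|\be_0\|/2\}.
\]
The worst-case median $T^*(n,\kappa)$ is the least $k$ such that $\Prob(T\le k)\ge1/2$ for every problem in $\Pc(n,\kappa)$.

\paragraph{Choice of $\{\alpha_k\}$.}
The step sizes are positive and deterministic, and they do not depend on the problem. If $c_k=1$, then \eqref{eq:err} gives
\begin{equation}\label{eq:rls}
\bH_k\be_k=\bH_{k-1}\be_{k-1}.
\end{equation}
For $\alpha_k=1/k$ we therefore have $\be_k=\bH_k^{-1}\be_0$ and $\|\be_k\|\le\|\be_0\|$. We are mainly interested in sequences that are comparable to $1/k$ without being equal to it:
\begin{gather}
0<\inf_k c_k\le\sup_k c_k<\infty,\label{eq:A}\\
|c_k-1|\ge k^{-\sigma}\quad\text{for some $\sigma\ge0$ and all sufficiently large $k$.}\label{eq:B}
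\end{gather}
Both conditions hold for $\alpha_k=c/(k+k_0)$ whenever $c>0$, $k_0>-1$ and $(c,k_0)\ne(1,0)$.

\paragraph{Choice of $\{\bB_k\}$.}
The matrices in \eqref{eq:sqn} are those implemented in \cite[Section~4]{CCST17}. They include the current sample. The consistency theorem of that paper is stated for matrices that are independent of the current sample, and we do not use it. The paper also describes a safeguard that rejects an update of $\bB_k$ whose norm exceeds a threshold $B$, chosen above the limiting value $\|\bS^{-1}\|$. Our statements are for the iteration without this safeguard. By part (iii) of Theorem~\ref{thm:lower}, the lower bound also holds with it whenever $B\ge2\|\bS^{-1}\|$.

\section{Theoretical results}\label{sec:results}

Logarithms are natural, and we write
\[
\Psi=\min\big\{n,\sqrt{n\log\kappa}\,\big\}.
\]
We begin with the lower bound, which is proved in Section~\ref{sec:pf-lower}.

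\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:A} and \eqref{eq:B}. There are constants $C_0,C_1>0$, depending only on $\{\alpha_k\}$, with the following property. For all $n\ge C_0$ and $\kappa\ge n^{C_0}$ there is a problem in $\Pc(n,\kappa)$ in which $\bA$ has at most $\kappa$ rows, each with two nonzero entries, and $\bW$ selects one row uniformly at random, such that with probability at least $0.99$:
\begin{enumerate}[label=(\roman*)]
\item $T>\kappa^{C_1\Psi}$.
\item $\|\be_k\|\ge\kappa^{C_1\Psi}\|\be_0\|$ for all $k$ with $\kappa\le k\le\kappa^{C_1\Psi}$.
\item $\|\bB_k\|\le2\|\bS^{-1}\|$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

The next result limits the growth of the error for every problem in the class. It is proved in Section~\ref{sec:pf-growth}.

\begin{theorem}[Growth of the error]\label{thm:growth}
Suppose that $c_k\le\cb$ for all $k$, where $\cb\ge1$. There is a constant $C$, depending only on $\cb$, such that for every problem in $\Pc(n,\kappa)$ and every integer $K\ge2$,
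\[
\Ex\,\log\max_{0\le k\le K}\frac{\|\be_k\|}{\|\be_0\|}\le C\min\big\{n,\sqrt{n\log K}\,\big\}\log(K\kappa).
\]
\end{theorem}

After polynomially many iterations $\bB_k$ is accurate, and from then on the error decays like a power of $k$. The time needed to undo the initial growth is therefore a power of that growth. This gives matching bounds on the iteration count.

\begin{theorem}[Iteration count]\label{thm:count}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\alpha_k=1/k$, then $T^*(n,\kappa)\le\lceil\kappa^4\rceil$ for all sufficiently large $n$ and all $\kappa\ge n$.
\item If \eqref{eq:A} and \eqref{eq:B} hold, there are constants $C_0,C_1,C_2>0$, depending only on $\{\alpha_k\}$, such that
\[
\kappa^{C_1\Psi}\le T^*(n,\kappa)\le\kappa^{C_2\Psi}\qquad\text{for all $n\ge C_0$ and $\kappa\ge n^{C_0}$.}
\]
\end{enumerate}
\end{theorem}

For the expected error we can treat all step sizes, including $ck^{-\gamma}$ and sequences that differ from $1/k$ rarely or by very small amounts.

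\begin{theorem}[Uniqueness of the harmonic step size]\label{thm:unique}
For any positive sequence $\{\alpha_k\}$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\alpha_k=1/k$ for all but finitely many $k$.
\item There is a constant $C$ such that $\Ex\|\be_k\|\le(2nk\kappa)^C\|\be_0\|$ for all $n,k,\kappa\ge1$ and all problems in $\Pc(n,\kappa)$.
\end{enumerate}
\end{theorem}

Both lower bounds come from the following family of problems.

\paragraph{Example.}
Fix an integer $K\ge2$, a number $\Gamma\ge3$ and positive integers $w_1,\dots,w_{n-1}$, and set $q=K^3$. Write $\bx=(y_1,\dots,y_{n-1},z)^\top$. For each \emph{group} $j\in\{1,\dots,n-1\}$ and each \emph{level} $\xi\in\{1/q,2/q,\dots,1\}$, the system contains $w_j$ copies of the equation
\begin{equation}\label{eq:example}
\Gamma^5y_j+(\Gamma^2+\xi/\Gamma)\,z=0 .
\end{equation}
We start from $\bx_0=(0,\dots,0,1)^\top$ and sample single rows uniformly. The group and the level of a sampled row are then independent. The level is uniform, and group $j$ has probability $p_j=w_j/\sum_iw_i$. This is a regression with one intercept per group and one uncentered covariate.

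To see the mechanism, take $n=K=2$ and let $\xi_1,\xi_2$ be the first two levels. By Lemma~\ref{lem:scalar}, the last coordinate of $\bx_2$ is
\[
z_2=1-\tfrac12\,\Gamma\,c_2(1-c_1)(\xi_2-\xi_1)+O(1/\Gamma).
\]
The first visit to the group leaves a fraction $1-c_1$ of its residual. The second visit attributes this leftover to the small difference between the two rows, and it moves $z$ accordingly. The term of order $\Gamma$ vanishes for $\alpha_k=1/k$. For $\alpha_k=1/(k+1)$ it equals $-\Gamma(\xi_2-\xi_1)/6$.

With many groups, such factors multiply when the intervals between first and second visits are disjoint. A family of $N$ random intervals contains on the order of $\sqrt N$ disjoint ones \cite{JSW90}. Spreading the groups over $J$ time scales therefore gives on the order of $J\sqrt{n/J}=\sqrt{nJ}$ factors, and $J$ can be taken proportional to $\min\{n,\log\kappa\}$. The purpose of having many levels is to make cancellation among these contributions unlikely.

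\medskip
The example extends in three ways. First, padding each row with $\ell-1$ zero rows gives the same iterates for block Kaczmarz sampling with any block size $\ell$. Second, suppose that $\bb=\bA\bx_{\rm true}+\boldsymbol\epsilon$, where the noise has mean zero and is independent of the sketches. Then $\bx_k-\bx_{\rm true}$ is the noise-free error plus a linear function of $\boldsymbol\epsilon$. By Jensen's inequality, its expected norm given the sketches is at least the norm of the noise-free error.

Third, the growth does not require $\bA$ to be ill-conditioned. Appending the $n$ rows of $(\|\bA\|^2\bI_n-\bA^\top\bA)^{1/2}$ gives a matrix with condition number one. The probability that a new row is sampled in the first $K$ steps is at most $Kn/m\le1/K$. Outside this event, the growth by step $K$ established in \eqref{eq:big} is unchanged. For this variant we claim only that growth, and not the rest of Theorem~\ref{thm:lower}.

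\section{Conclusions}\label{sec:concl}

The good worst-case behavior of SQN with $\alpha_k=1/k$ comes from the exact cancellation \eqref{eq:rls}. Convergence of $\bB_k$ and the usual summability conditions are not enough for a polynomial guarantee. For step sizes satisfying \eqref{eq:A} and \eqref{eq:B}, we found the logarithm of the worst-case iteration count on consistent systems up to a constant factor.

The results are asymptotic. Our constant $C_0$ is large, and we make no claim about how often the effect occurs on practical data. We have also not determined the iteration count for step sizes $ck^{-\gamma}$ with $\gamma<1$. For those step sizes, Theorem~\ref{thm:unique} only rules out a polynomial bound on the expected error.

\section{Appendix}\label{sec:app}

\subsection{Preliminaries}

Let $\Fc_k$ be the $\sigma$-algebra generated by $\bW_1,\dots,\bW_k$, and set $V_k=\be_k^\top\bH_k\be_k$ and $\br_k=\bA_k\be_{k-1}$. Expanding \eqref{eq:err} gives
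\begin{equation}\label{eq:energy}
V_k=V_{k-1}+(1-2c_k)\|\br_k\|^2+c_k^2\,\br_k^\top\bA_k\bH_k^{-1}\bA_k^\top\br_k .
\end{equation}
For problems in $\Pc(n,\kappa)$ and $k\ge1$, we also have
\begin{equation}\label{eq:basic}
\|\br_k\|^2\le\|\bA_k\bH_{k-1}^{-1}\bA_k^\top\|\,V_{k-1},\qquad
\|\be_k\|^2\le V_k\le2k\kappa\|\be_k\|^2 .
\end{equation}
Under \eqref{eq:A}, fix $\eps\in(0,1/4]$ and $\cb\ge1$ such that $2\eps\le c_k\le\cb$ for all $k$.

\begin{lemma}[Late iterations]\label{lem:late}
Assume \eqref{eq:A}, and consider a problem in $\Pc(n,\kappa)$ with $\|\bA_k\bS^{-1}\bA_k^\top\|\le\mu$ a.s. Suppose that $\mu\ge n$ is sufficiently large in terms of $\eps$ and $\cb$, and let $K\ge\mu^2$ be an integer. Then:
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-1/\mu$, we have $\bH_k\succeq(1-\eps)k\bS$ for all $k\ge K$.
\item For each $k\ge K$, with probability at least $1-2/\mu$, we have $\|\be_k\|^2\le4\mu K\kappa^2k^{-\eps}\|\be_K\|^2$.
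\item With probability at least $1-2/\mu$, we have $\|\be_k\|^2\ge\|\be_K\|^2/(2\kappa k^{8\cb+2})$ for all $k\ge K$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} We use the matrix Chernoff bound \cite[Theorem~1.1 and Remark~5.3]{Tro12}. If $\mathbf Y_1,\dots,\mathbf Y_k$ are independent positive semidefinite matrices with mean $\bI_n$ and norm at most $\mu$, then $\lambda_{\min}(\sum_i\mathbf Y_i)\le(1-\eps)k$ with probability at most $n\exp(-\eps^2k/(2\mu))$. Take $\mathbf Y_i=\bS^{-1/2}\bA_i^\top\bA_i\bS^{-1/2}$ and sum over $k\ge K$. The total is at most $\mu(1+2\mu/\eps^2)\exp(-\eps^2\mu/2)$, which is at most $1/\mu$ for large $\mu$.

Let $\Gc_k$ be the event that the inequality in (i) holds for the indices $K,\dots,k$. For $k>K$, on $\Gc_{k-1}$,
\begin{equation}\label{eq:late}
\|\bA_k\bH_{k-1}^{-1}\bA_k^\top\|\le\frac2\mu,\qquad
\Ex(\|\br_k\|^2\mid\Fc_{k-1})=\be_{k-1}^\top\bS\be_{k-1}\le\frac{V_{k-1}}{(1-\eps)(k-1)} .
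\end{equation}
We will also use $\prod_{j=K}^{k-1}(1+a/j)\le k^a$ for $a\ge0$.

\emph{(ii)} Let $\mu\ge\cb^2/\eps$. Since $\bH_k\succeq\bH_{k-1}$, equations \eqref{eq:energy} and \eqref{eq:late} give $V_k\le V_{k-1}+(1-2\eps)\|\br_k\|^2$ on $\Gc_{k-1}$. As $(1-2\eps)/(1-\eps)\le1-\eps$, induction gives $\Ex(V_k\I_{\Gc_k}\mid\Fc_K)\le k^{1-\eps}V_K$. By Markov's inequality and (i), with probability at least $1-2/\mu$ the event $\Gc_k$ holds and $V_k\le\mu k^{1-\eps}V_K$. On $\Gc_k$ we have $\|\be_k\|^2\le2\kappa V_k/k$, and \eqref{eq:basic} bounds $V_K$.

\emph{(iii)} Condition on $\Fc_K$. We may assume that $V_K>0$. Let $\mu\ge8\cb$ and set $U_k=2\cb\|\br_k\|^2/V_{k-1}$. On $\Gc_{k-1}$, equations \eqref{eq:energy}--\eqref{eq:late} give
\[
V_k\ge(1-U_k)V_{k-1},\qquad U_k\le\tfrac12,\qquad \Ex(U_k\mid\Fc_{k-1})\le\frac{4\cb}{k-1}.
\]
In particular $V_k$ remains positive, and $1/V_k\le(1+2U_k)/V_{k-1}$. Hence
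\[
\I_{\Gc_k}\frac{V_K}{V_k}\prod_{j=K}^{k-1}\Big(1+\frac{8\cb}{j}\Big)^{-1},\qquad k\ge K,
\]
is a non-negative supermartingale with initial value at most one. It ever exceeds $\mu$ with probability at most $1/\mu$. Together with (i), this shows that $V_k\ge V_K/(\mu k^{8\cb})$ for all $k\ge K$ with probability at least $1-2/\mu$. Now use \eqref{eq:basic} and $\mu\le k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

We first prove three lemmas about example \eqref{eq:example} and then choose its parameters. Let $p_{\min}=\min_jp_j$.

\begin{lemma}[Conditioning]\label{lem:cond}
If $\Gamma\ge1/p_{\min}$, then the example belongs to $\Pc(n,\Gamma^{11})$. Moreover $\|\bS^{-1}\|\ge\Gamma^2$, and every row $\ba^\top$ satisfies $\ba^\top\bS^{-1}\ba\le25/p_{\min}$.
\end{lemma}

\begin{proof}
Every row satisfies $\|\ba\|^2\le2\Gamma^{10}\le\Gamma^{11}$. With $h_j=\Gamma^5y_j+(\Gamma^2+\Ex\xi/\Gamma)z$, we have
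\[
\bx^\top\bS\bx=\sum_jp_jh_j^2+\Gamma^{-2}\,{\rm Var}(\xi)\,z^2,\qquad \tfrac1{16}\le{\rm Var}(\xi)\le1 .
\]
If $\bx^\top\bS\bx\le1$, then $|z|\le4\Gamma$ and $|h_j|\le p_{\min}^{-1/2}$, so $|y_j|\le9\Gamma^{-2}\le1$. Since $n-1\le1/p_{\min}\le\Gamma$, it follows that $\|\bx\|^2\le16\Gamma^2+\Gamma\le\Gamma^{11}$. It also follows that $|\ba^\top\bx|\le p_{\min}^{-1/2}+4\le5p_{\min}^{-1/2}$. Finally, the vector with $z=1$ and all $h_j=0$ shows that $\lambda_{\min}(\bS)\le\Gamma^{-2}$.
\end{proof}

Let $\ba_k^\top$ be the row sampled at step $k$, with group $j_k$ and level $\xi_k$. Consider the steps $t\le k$ with $j_t=j_k$. Let $s_k$ be their number and $\tau(k)$ the first of them, and define
\[
\zeta_k=\xi_k-\frac1{s_k}\sum_{t\le k,\ j_t=j_k}\xi_t,\qquad
\pi_k=\prod_{t<k,\ j_t=j_k}\Big(1-\frac{c_t}{s_t}\Big).
\]
Let $z_k$ be the last coordinate of $\be_k=\bx_k$, and let $M_k=\max_{0\le t\le k}|z_t|\ge1$. The next two lemmas assume only that $0<c_k\le\cb$ for $k\le K$, where $\cb\ge1$. Set $L=40\,\cb^2\exp(2\cb)$.

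\begin{lemma}[Scalar recursion]\label{lem:scalar}
If $\Gamma\ge LK$, then for every sequence of rows and every $1\le k\le K$,
\begin{equation}\label{eq:scalar}
\big|z_k-z_{k-1}+\Gamma c_k\pi_k\zeta_k\,z_{\tau(k)-1}\big|\le LK^2\Gamma^{-1}M_{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
We first estimate the direction $\bDel=\bH_k^{-1}\ba_k$ for a fixed $k$. For $t\le k$, set $\phi_t=\I_{t=k}-\ba_t^\top\bDel$. The equation $\bH_k\bDel=\ba_k$ reads $\bDel=\sum_t\phi_t\ba_t$, that is,
\begin{equation}\label{eq:normal}
\Delta_j=\Gamma^5\sum_{t:\,j_t=j}\phi_t\quad(j<n),\qquad
\Delta_n=\Gamma^2\sum_t\phi_t+\Gamma^{-1}\sum_t\xi_t\phi_t .
\end{equation}
The vector $\bDel$ minimizes $\|\bDel\|^2+\sum_t\phi_t^2$, and this function equals one at the origin. Thus all $|\Delta_j|$ and $|\phi_t|$ are at most one. By \eqref{eq:normal}, the sum of the $\phi_t$ over any one group is at most $\Gamma^{-5}$ in absolute value, and hence $|\Delta_n|\le2K/\Gamma$. Also, $\Delta_j=0$ if group $j$ has not been visited.

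Set $g_j=\Gamma^5\Delta_j+\Gamma^2\Delta_n$, so that $\phi_t=\I_{t=k}-g_{j_t}-\xi_t\Delta_n/\Gamma$. Averaging this identity over the visits to group $j$ gives
\begin{equation}\label{eq:g}
|g_j-\I_{j=j_k}/s_k|\le3K\Gamma^{-2}\qquad\text{for every group $j$ visited by step $k$.}
\end{equation}
Therefore $|\phi_t-\I_{t=k}+\I_{j_t=j_k}/s_k|\le5K\Gamma^{-2}$. Inserting this into \eqref{eq:normal} yields
\begin{equation}\label{eq:dn}
|\Gamma^2\Delta_n-\Gamma\zeta_k|\le K\Gamma^{-1}+5K^2\Gamma^{-1}\le6K^2\Gamma^{-1}.
\end{equation}

Next, let $\rho_{j,k}$ be the value of $\Gamma^3y_j+z$ at $\bx_k$. If group $j$ has not been visited by step $k$, then $\rho_{j,k}=z_k$. With $R_k=\rho_{j_k,k-1}+\Gamma^{-3}\xi_kz_{k-1}$ we have $\ba_k^\top\be_{k-1}=\Gamma^2R_k$, so \eqref{eq:err} becomes
\[
z_k=z_{k-1}-c_kR_k\Gamma^2\Delta_n,\qquad \rho_{j,k}=\rho_{j,k-1}-c_kR_kg_j .
\]
Let $N_k$ be the largest of the numbers $|z_t|$ and $|\rho_{j,t}|$ with $0\le t\le k$ and $j<n$. Then $|R_k|\le2N_{k-1}$. By \eqref{eq:g} and \eqref{eq:dn},
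\begin{align}
|z_k-z_{k-1}+\Gamma c_k\zeta_k\rho_{j_k,k-1}|&\le13\cb K^2\Gamma^{-1}N_{k-1},\label{eq:z}\\
|\rho_{j,k}-(1-c_k\I_{j=j_k}/s_k)\rho_{j,k-1}|&\le7\cb K\Gamma^{-2}N_{k-1},\label{eq:rho}
\end{align}
where \eqref{eq:rho} holds for the groups visited by step $k$.

Any product of factors $|1-c_t/s_t|$ over distinct visits to one group is at most $\prod_{s\ge1}\max\{1,\cb/s\}\le\exp(\cb)$. If group $j$ is first visited at step $\tau\le k$, iterating \eqref{eq:rho} therefore gives
\begin{equation}\label{eq:copy}
\Big|\rho_{j,k}-z_{\tau-1}\prod_{t\le k,\ j_t=j}\Big(1-\frac{c_t}{s_t}\Big)\Big|\le7\cb\exp(\cb)K^2\Gamma^{-2}N_k .
\end{equation}
Since $\Gamma\ge LK$, the right side is at most $N_k/2$. Hence $N_k\le\exp(\cb)M_k+N_k/2$, that is, $N_k\le2\exp(\cb)M_k$.

If step $k$ is a first visit, then $\zeta_k=0$ and \eqref{eq:scalar} follows from \eqref{eq:z}. Otherwise, substitute \eqref{eq:copy} at step $k-1$ into \eqref{eq:z}. The resulting error is at most $(13\cb+7\cb^2\exp(\cb))K^2\Gamma^{-1}N_{k-1}\le LK^2\Gamma^{-1}M_{k-1}$.
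\end{proof}

Call an interval $[t,k]$ a \emph{link} if $t<k\le K$ are the first and second visits to one group and $c_t\ne1$. Let $\gamma\in(0,1]$ be such that $c_k|1-c_t|\ge\gamma$ whenever $t<k\le K$ and $c_t\ne1$.

\begin{lemma}[Amplification]\label{lem:amp}
Let $\Gamma\ge(LK^7/\gamma)^2$. Condition on a sequence of groups $j_1,\dots,j_K$ that has $d$ pairwise disjoint links. Then, with probability at least $1-2/K$,
\[
|z_K|\ge\Gamma^{(d-1)/2}\qquad\text{and}\qquad |z_k|>\tfrac12\quad\text{for all }k\le K .
\]
\end{lemma}

\begin{proof}
Set $\delta=1/(4Kq)$ and $\eta=LK^2/\Gamma$. The assumption on $\Gamma$ gives $K\eta\le\delta/2$ and $\Gamma^{-1/2}\le\delta/2$. For $0\le t<k\le K$, define
\[
Y_{t,k}=z_t-\Gamma\sum_{t<i\le k,\ \tau(i)\le t}c_i\pi_i\zeta_i\,z_{\tau(i)-1}.
\]
Given $\xi_1,\dots,\xi_t$, this is an affine function of $(\xi_{t+1},\dots,\xi_k)\in[0,1]^{k-t}$. It takes the value $z_t$ at some point of the cube. Indeed, for each $i$ in the sum, set $\xi_i$ equal to the mean level of its group up to step $t$. Then every $\zeta_i$ in the sum vanishes.

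Let $h$ be the largest absolute value of a coefficient of a variable in this function. If $Kh\le|z_t|/2$, then $|Y_{t,k}|\ge|z_t|/2$ on the whole cube. Otherwise, fix all variables except one whose coefficient is $\pm h$. The $q$ possible values of $Y_{t,k}$ are then spaced $h/q>2\delta|z_t|$ apart. In both cases $\Prob(|Y_{t,k}|<\delta|z_t|)\le1/q$. By a union bound, with probability at least $1-(K^2+K)/q\ge1-2/K$,
\begin{equation}\label{eq:good}
|Y_{t,k}|\ge\delta|z_t|\ \text{ for all }0\le t<k\le K,\qquad
\xi_k\ne\xi_t\ \text{ for all links }[t,k].
\end{equation}

Assume \eqref{eq:good}. We prove the following by induction on $k$:
\begin{enumerate}[label=(\alph*)]
\item If $[t,k]$ is a link, then $M_k\ge\Gamma^{1/2}M_{t-1}$.
\item $|z_k|\ge\delta M_k/2$.
\end{enumerate}
Both hold for $k=0$. For (a), note that $\pi_k=1-c_t$ and $|\zeta_k|=|\xi_k-\xi_t|/2\ge1/(2q)$. By \eqref{eq:scalar}, and by (b) at step $t-1$,
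\[
3M_k\ge|z_k-z_{k-1}|+\eta M_{k-1}\ge\frac{\Gamma\gamma}{2q}\cdot\frac{\delta M_{t-1}}2=\frac{\Gamma\gamma}{16K^7}M_{t-1}\ge3\Gamma^{1/2}M_{t-1},
\]
where the last step uses $L\ge48$.

For (b), choose $t\le k$ with $|z_t|=M_k$. We may assume that $t<k$. No link lies within $[t+1,k]$, since (a) would then give $M_k\ge\Gamma^{1/2}M_t=\Gamma^{1/2}M_k$. Consequently, every step $i\in[t+1,k]$ with $\tau(i)>t$ is either a first visit, so that $\zeta_i=0$, or a later visit with $c_{\tau(i)}=1$, so that $\pi_i=0$. Summing \eqref{eq:scalar} over the steps $t+1,\dots,k$ gives $|z_k-Y_{t,k}|\le K\eta M_k\le\delta M_k/2$. Now (b) follows from \eqref{eq:good}.

Applying (a) along the $d$ disjoint links gives $M_K\ge\Gamma^{d/2}$, so $|z_K|\ge\Gamma^{(d-1)/2}$ by (b). In the same way, $|z_k|\ge1$ if some link ends by step $k$. If none does, then $\pi_i\zeta_i=0$ for all $i\le k$, and \eqref{eq:scalar} gives $|z_i-1|\le K\eta M_k\le M_k/8$ for $i\le k$. In that case $M_k\le8/7$ and $|z_k|\ge6/7$.
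\end{proof}

We now prove the theorem. Throughout, $C_0$ is sufficiently large in terms of $\{\alpha_k\}$.

\paragraph{Parameters.}
By \eqref{eq:A} and \eqref{eq:B}, we may take $\gamma=K^{-\sigma-1}$ for all large $K$. For such $K$, Lemma~\ref{lem:amp} applies whenever $\Gamma\ge K^{2\sigma+17}$. Set $\theta=1/(55(2\sigma+17))$ and
\begin{gather*}
\Gamma=\kappa^{1/11},\qquad J=\min\{n-1,\lfloor\theta\log\kappa\rfloor\},\qquad
\nu=\big\lfloor\sqrt{(n-1)/J}\big\rfloor,\\
\mu=25\,n\,2^J,\qquad K=\mu^2 .
\end{gather*}
Each of $625$, $n$ and $2^J$ is at most $\kappa^\theta$. Hence $K\le\kappa^{5\theta}$ and $\Gamma\ge K^{2\sigma+17}$. Moreover $J\ge1$ and
\[
J\nu\ge\tfrac12\sqrt{(n-1)J}\ge\tfrac14\sqrt\theta\,\Psi\ge\tfrac14\sqrt{\theta n}.
\]
For $i=1,\dots,J$, let \emph{class} $i$ consist of $\nu^2$ groups with $w_j=2^{J-i}$. Any remaining groups have $w_j=1$. Then $1/p_{\min}=\sum_jw_j\le n2^{J-1}$ and $m=q\sum_jw_j\le K^4\le\kappa$. By Lemma~\ref{lem:cond}, the problem belongs to $\Pc(n,\kappa)$, and Lemma~\ref{lem:late} applies with these values of $\mu$ and $K$.

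\paragraph{Counting links.}
Attach the samples to the arrival times of an independent Poisson process of rate one. The visits to different groups then form independent Poisson processes with rates $p_j$. Let $p^{(i)}$ be the common rate in class $i$. The $J$ time intervals $[1/p^{(i)},2/p^{(i)})$ are disjoint and lie in $[0,n2^J]$. Cut the $i$th interval into $\nu$ equal windows. Call such a window \emph{successful} if some group of class $i$ has no visit before the window and exactly two visits in it.

A given group of class $i$ has this property with probability at least $\exp(-2)/(2\nu^2)$. Each window is therefore successful with probability at least $1-\exp(-\exp(-2)/2)>1/16$. Windows of different classes are independent. If a group has the property for two windows of its class with probabilities $u$ and $u'$, these events are disjoint. Both windows then fail with probability
\[
(1-u-u')^{\nu^2}\le(1-u)^{\nu^2}(1-u')^{\nu^2}.
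\]
Thus the success indicators have non-positive covariances, and the variance of their sum is at most its mean. By Chebyshev's inequality, at least $J\nu/32$ windows are successful, except with probability $64/(J\nu)$. By Markov's inequality, at most $K$ samples arrive in $[0,n2^J]$, except with probability $1/\mu$.

Different successful windows give disjoint intervals between first and second visits. By \eqref{eq:B}, the number of indices $t$ with $c_t=1$ is a finite constant $d_0$. On the two events above, there are thus at least $J\nu/32-d_0$ disjoint links.

\paragraph{Conclusion.}
Intersect these two events with the event of Lemma~\ref{lem:amp} and those of Lemma~\ref{lem:late}(i) and (iii). The total failure probability is at most $64/(J\nu)+2/K+4/\mu\le0.01$. On the intersection we have $T>K$ and
\begin{equation}\label{eq:big}
\|\be_K\|\ge|z_K|\ge\kappa^{a\Psi}
\end{equation}
for a constant $a>0$, while $\|\be_0\|=1$. Set $C_1=a/(4\cb+3)$. For $K\le k\le\kappa^{C_1\Psi}$, Lemma~\ref{lem:late}(iii) gives
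\[
\|\be_k\|\ge\kappa^{a\Psi-1}k^{-4\cb-1}\ge\kappa^{2C_1\Psi-1}\ge\kappa^{C_1\Psi}.
\]
Since $K\le\kappa$, this proves (i) and (ii). For $k<K$ we have $\|\bB_k\|\le K\le\Gamma^2\le\|\bS^{-1}\|$. For $k\ge K$, Lemma~\ref{lem:late}(i) gives $\|\bB_k\|\le2\|\bS^{-1}\|$. This proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:growth}}\label{sec:pf-growth}

We use the log-determinant potential familiar from recursive LS \cite{LW82}. The gain from random sampling follows the idea of the pinning lemma \cite{Mon08,RT12}: after conditioning on many random observations, a short run of further ones is nearly uncorrelated on average. A related use of this idea for parallel sampling appears in \cite{AGR24}.

By changing $C$, we may assume that $K=2^J$ with $J\ge1$. Set
\[
\Lambda=\log(1+K\kappa),\qquad \bD_t=\bI_\ell+\bA_t\bH_{t-1}^{-1}\bA_t^\top .
\]
Then $\det\bD_t=\det\bH_t/\det\bH_{t-1}$ and $\log\det\bH_K\le n\Lambda$.

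\paragraph{A bound for any order of the samples.}
Since $\bA_t\bH_t^{-1}\bA_t^\top\preceq\bI_\ell$, equation \eqref{eq:energy} gives $V_t\le V_{t-1}+(1-c_t)^2\|\br_t\|^2$. By \eqref{eq:basic} and Bernoulli's inequality, $V_t\le(\det\bD_t)^{\cb^2}V_{t-1}$. Hence $\log(\|\be_k\|/\|\be_0\|)\le\cb^2n\Lambda/2$ for all $k\le K$. This proves the theorem when $J>n$, so assume from now on that $J\le n$.

\paragraph{Growth within a block.}
Consider a block of steps $s<t\le s'$, where $s'\le K$. Define
\[
\bQ_t=\bH_{t-1}^{-1}\bA_t^\top\bD_t^{-1/2},\qquad
\bv_t=c_t\bD_t^{-1/2}\bA_t\be_{t-1},\qquad S_t=\sum_{i=s+1}^t\|\bv_i\|^2 .
\]
By the Woodbury formula, $\bQ_t\bQ_t^\top=\bH_{t-1}^{-1}-\bH_t^{-1}$ and $\be_t=\be_{t-1}-\bQ_t\bv_t$. Therefore
\[
\be_t-\be_s=-\sum_{i=s+1}^t\bQ_i\bv_i,\qquad
\sum_{i=s+1}^t\bQ_i\bQ_i^\top=\bH_s^{-1}-\bH_t^{-1}\preceq\bI_n .
\]
It follows that $\|\be_t-\be_s\|^2\le S_t$ and $\|\bD_t^{-1/2}\bA_t(\be_{t-1}-\be_s)\|^2\le\omega_tS_{t-1}$, where
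\[
\omega_t=\big\|\bD_t^{-1/2}\bA_t(\bH_s^{-1}-\bH_{t-1}^{-1})\bA_t^\top\bD_t^{-1/2}\big\| .
\]
Writing $\be_{t-1}=\be_s+(\be_{t-1}-\be_s)$ in the definition of $\bv_t$, we obtain
\[
S_t\le(1+2\cb^2\omega_t)S_{t-1}+2\cb^2\kappa\|\be_s\|^2 .
\]
We iterate this inequality from $S_s=0$ and use $1+2\cb^2\omega_t\le(1+\omega_t)^{2\cb^2}$. The result is
\begin{equation}\label{eq:block}
\max_{s\le t\le s'}\|\be_t\|\le\big(1+\cb\sqrt{2K\kappa}\big)\,\|\be_s\|\prod_{t=s+1}^{s'}(1+\omega_t)^{\cb^2}.
\end{equation}

The matrix in the definition of $\omega_t$ is positive semidefinite, so
\[
1+\omega_t\le\det(\bI_\ell+\bA_t\bH_s^{-1}\bA_t^\top)/\det\bD_t .
\]
Let $f(s)=\Ex\log\det(\bI_\ell+\bA_t\bH_s^{-1}\bA_t^\top)$. Because the sketches are i.i.d., this number is the same for all $t>s$. The function $f$ is non-negative and non-increasing, and $\sum_{s<K}f(s)=\Ex\log\det\bH_K\le n\Lambda$. Thus
\begin{equation}\label{eq:cost}
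\sum_{t=s+1}^{s'}\Ex\log(1+\omega_t)\le\sum_{t=s+1}^{s'}\big(f(s)-f(t-1)\big)\le(s'-s-1)\big(f(s)-f(s')\big).
\end{equation}

\paragraph{Choice of the blocks.}
For $0\le i<J$, set $F_i=2^if(2^i)$ and $n_i=\lfloor\sqrt{F_i/\Lambda}\rfloor+1$. Since $F_i\le2\sum_{2^{i-1}<s\le2^i}f(s)$, we have $\sum_iF_i\le2n\Lambda$. Step $1$ forms a block by itself, with $\omega_1=0$. Split the steps $2^i<t\le2^{i+1}$ into at most $n_i$ consecutive blocks of length at most $\lceil2^i/n_i\rceil$. Over these blocks, the right sides of \eqref{eq:cost} add up to at most $(2^i/n_i)(f(2^i)-f(2^{i+1}))\le F_i/n_i$. By the Cauchy--Schwarz inequality,
\[
\sum_in_i\le J+\sqrt{2nJ},\qquad \sum_i\frac{F_i}{n_i}\le\sum_i\sqrt{F_i\Lambda}\le\Lambda\sqrt{2nJ}.
\]
Multiplying \eqref{eq:block} over all blocks and taking expectations of logarithms gives
\[
\Ex\log\max_{0\le k\le K}\frac{\|\be_k\|}{\|\be_0\|}\le\big(1+J+\sqrt{2nJ}\big)\log\big(1+\cb\sqrt{2K\kappa}\big)+\cb^2\Lambda\sqrt{2nJ}.
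\]
Since $J\le n$, the right side is at most $C\sqrt{n\log K}\,\log(K\kappa)$. \qed

\subsection{Proof of Theorem~\ref{thm:count}}

For large $n$ and $\kappa\ge n$, Lemma~\ref{lem:late} applies to every problem in $\Pc(n,\kappa)$ with $\mu=\kappa^2$ and $K=\lceil\kappa^4\rceil$.

\emph{(i)} On the event of Lemma~\ref{lem:late}(i), we have $\|\be_K\|=\|\bH_K^{-1}\be_0\|\le2\kappa\|\be_0\|/K\le\|\be_0\|/2$.

\emph{(ii)} The lower bound is Theorem~\ref{thm:lower}(i). For the upper bound, note that the logarithm in Theorem~\ref{thm:growth} is non-negative. By Markov's inequality, there is a constant $C'$ such that $\|\be_K\|\le\kappa^{C'\Psi}\|\be_0\|$ with probability at least $3/4$. By Lemma~\ref{lem:late}(ii), for each $k\ge K$,
\[
\|\be_k\|^2\le8\,\kappa^{8+2C'\Psi}k^{-\eps}\|\be_0\|^2
\]
with probability at least $3/4-2/\mu\ge1/2$. For $k=\lfloor\kappa^{C_2\Psi}\rfloor$ and a sufficiently large constant $C_2$, the right side is at most $\|\be_0\|^2/4$. \qed

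\subsection{Proof of Theorem~\ref{thm:unique}}

Suppose that $c_k=1$ for all $k>k_1$, and let $\cb=\max_kc_k$. Each of the first $k_1$ steps multiplies the norm of the error by at most $1+\cb\kappa$. For $k>k_1$, equation \eqref{eq:rls} gives $\be_k=\bH_k^{-1}\bH_{k_1}\be_{k_1}$. Hence $\|\be_k\|\le(1+k_1\kappa)(1+\cb\kappa)^{k_1}\|\be_0\|$ for all $k$, which implies (ii).

Conversely, suppose that $c_k\ne1$ for infinitely many $k$, and fix an integer $d\ge1$. Choose $t_1<\dots<t_d$ with $t_{i+1}\ge t_i+2$ and $c_{t_i}\ne1$. Take example \eqref{eq:example} with $n=d+2$, $K=t_d+3$ and all $w_j=1$. Consider the sequence of groups that visits group $i$ at steps $t_i$ and $t_i+1$, for $i\le d$, and visits group $d+1$ at all other steps up to $K$. It has probability $(d+1)^{-K}$ and has $d$ disjoint links.

Only $c_1,\dots,c_K$ enter Lemma~\ref{lem:amp}, so $\cb$ and $\gamma$ can be chosen independently of $\Gamma$. By Lemmas~\ref{lem:cond} and~\ref{lem:amp}, for all large $\Gamma$ the problem belongs to $\Pc(n,\kappa)$ with $\kappa=\Gamma^{11}$, and
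\[
\Ex\|\be_K\|\ge\tfrac12(d+1)^{-K}\kappa^{(d-1)/22}\|\be_0\| .
\]
Letting $\Gamma\to\infty$ with $n$ and $K$ fixed shows that a constant $C$ as in (ii) must satisfy $C\ge(d-1)/22$. Since $d$ is arbitrary, no such constant exists. \qed

\end{document}
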